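# Paired-Domination with Edge Weights Beyond Trees: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

---

## Abstract

We consider the minimum weighted paired-dominating set problem with rational weights of either sign on the selected vertices and on the edges that pair them. We first solve the problem in distance-hereditary graphs in strongly polynomial time. We then introduce the rake number of a graph. For each fixed $k$, we solve the problem in polynomial time in all graphs that reduce to rake number at most $k$ by deleting pendant vertices and twins. These include interval, circular-arc, permutation, trapezoid, and biconvex graphs. Finally, we show that the problem is NP-hard in convex bipartite graphs of clique-width at most three and in rooted directed path graphs, two classes in which the unweighted problem is polynomial.

**Keywords:** paired-domination, edge weights, weighted matching, distance-hereditary graph, interval graph, NP-hardness

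---

## 1. Introduction

Domination problems ask for a set of locations from which a whole network can be served or monitored [1]. This paper concerns the variant in which the locations are chosen in adjacent pairs and each pair has its own cost.

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. As components can be treated separately, we assume that $G$ is connected and $n\ge2$. We write $\delta(v)$ and $\Delta(v)$ for the open and closed neighborhoods of $v$. For $A\subseteq V$, let $\Delta(A)=\bigcup_{a\in A}\Delta(a)$ and $\delta(A)=\Delta(A)\setminus A$. A subscript indicates neighborhoods in another graph. The set $A$ *dominates* $B$ if $B\subseteq\Delta(A)$. A vertex of degree one is *pendant*. Distinct vertices $u,v$ are *twins* if $\delta(u)\setminus\{v\}=\delta(v)\setminus\{u\}$.

Let $V(M)$ be the set of vertices covered by a matching $M$. We call $M$ *dominating* if $V(M)$ dominates $V$. The sets $V(M)$ that arise in this way are the paired-dominating sets of Haynes and Slater [2]. Given rational weights $w_i$ on the vertices and $\alpha_{ij}$ on the edges, the minimum weighted paired-dominating set problem (MW-PDSP) asks for a dominating matching minimizing

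$$c(M)=\sum_{\{i,j\}\in M}c_{ij},\qquad\text{where } c_{ij}=w_i+w_j+\alpha_{ij}.$$

Edge weights were introduced in a draft by Tural and Arı [3], which treats trees by linear programming. We use the objective of their integer programs, in which only the pairing edges are charged. (Their introductory definition sums over all edges induced by the selected set.)

The unweighted problem is polynomial in interval graphs [4], circular-arc graphs [5], permutation graphs [6], strongly chordal graphs [7], convex bipartite graphs [8], and distance-hereditary graphs [9, 10]. With weights on the vertices only, it is polynomial in trees [11] and block graphs [12]. We know of no earlier work on edge weights other than [3].

In a tree, the selected set determines its pairing. In denser graphs the pairing must be optimized too, and already in complete graphs the MW-PDSP contains the general weighted matching problem. We therefore ask which of the above classes remain tractable with edge weights, and we answer this for each of them. Section 2 solves the problem in distance-hereditary graphs. Section 3 proves a more general theorem, which also covers interval, circular-arc, and permutation graphs. Section 4 proves NP-hardness in convex bipartite graphs and in rooted directed path graphs, which are strongly chordal.

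Several ideas are adapted from earlier work. The decomposition in Section 2 is that of Chang, Hsieh, and Chen [13], also used in [10]. Guessing a solution where it is sparse, and solving a relaxation in between, follows the dynamic programs in [14, 15]. Recursion on the components left after deleting closed neighborhoods appears in [16], and small representatives of neighborhoods appear in [17]. Our rakes are the creatures of [18, 19] with one of their two connected sets omitted.

## 2. Weighted Matching and Paired-domination in Distance-hereditary Graphs

Starting from $G$, delete a pendant vertex or one of two twins for as long as possible. The remaining connected graph $H$ is the *core* of $G$.

The core is unique up to isomorphism. Indeed, a core with more than one vertex has no twins and has minimum degree at least two. An induced copy of it therefore survives any deletion, after a deleted vertex is replaced by its twin if necessary. Hence any two cores contain each other. By a theorem of Bandelt and Mulder [20], $G$ is distance-hereditary if and only if its core is a single vertex.

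We record the deletions in a rooted binary forest. Each *node* $t$ has two sets $\emptyset\ne X_t\subseteq V_t\subseteq V$. Initially, each vertex $v$ is represented by a leaf with $V_t=X_t=\{v\}$. Suppose that the vertex represented by $r$ is deleted as a twin or pendant neighbor of the vertex represented by $\ell$. The surviving vertex is then represented by a new node $t$ with children $\ell$ and $r$, where

$$V_t=V_\ell\cup V_r,\qquad X_t=\begin{cases}X_\ell\cup X_r&\text{for a twin deletion (a twin node)},\\ X_\ell&\text{for a pendant deletion (a pendant node)}.\end{cases}$$

The following properties hold by induction on the deletions.

* **(B1)** At any stage, the edges of $G$ between $V_s$ and $V_t$, for distinct current nodes $s,t$, are all the pairs between $X_s$ and $X_t$ if the represented vertices are adjacent. Otherwise there are none.
* **(B2)** At a pendant node, $\delta(V_r)=X_\ell$.
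* **(B3)** If $s$ is a descendant of $t$, then $X_s\subseteq X_t$ or $X_s\cap X_t=\emptyset$.

In particular, no vertex of $V_t\setminus X_t$ has a neighbor outside $V_t$, and each vertex of $\delta(V_t)$ is adjacent to all of $X_t$.

For $\sigma,\tau\in\{0,1\}$, let $M_t(\sigma,\tau)$ be a cheapest matching $M$ of $G[V_t]$ such that $V(M)$ dominates $V_t\setminus X_t$, meets $X_t$ if $\sigma=1$, and dominates $X_t$ if $\tau=1$. Let $f_t(\sigma,\tau)$ be its cost, or $\infty$ if no such matching exists. A maximal matching of $G[V_t]$ shows that $f_t(0,0)<\infty$. Define the *penalty* of a pendant node by

$$\pi_t=f_r(0,1)-f_r(0,0)\in[0,\infty],$$

and let $\pi_t=0$ for all other nodes.

Let $R$ be a set of nodes whose sets $V_t$ are pairwise disjoint. Write $V_R=\bigcup_{t\in R}V_t$ and $X_R=\bigcup_{t\in R}X_t$, and let $R^\downarrow$ consist of the nodes of $R$ and their descendants. Fix $Z\subseteq X_R$, to be thought of as the vertices paired outside $V_R$. A matching $M$ of $G[V_R\setminus Z]$ is *$(R,Z)$-admissible* if $V(M)\cup Z$ dominates $V_R\setminus X_R$. A matching $M$ *hits* a node $s$ if $V(M)\cup Z$ meets $X_s$. Put

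$$\hat c_R(M)=c(M)+\sum_{s\in R^\downarrow\text{ not hit by }M}\pi_s .$$

We first show that the penalties can replace the domination constraints.

**Lemma 2.1.**

(a) *For every admissible $M$, there is a matching $M'$ of $G[V_R\setminus Z]$ with $\hat c_R(M')\le c(M)$.*

(b) *For every matching $M'$ of $G[V_R\setminus Z]$ with $\hat c_R(M')<\infty$, there is an admissible $M$ with $c(M)\le\hat c_R(M')$.*

*In both cases, we can require that $V(M)\cap X_R=V(M')\cap X_R$.*

*Proof.* We use induction on $|R^\downarrow|$. If $R$ consists of leaves, every matching is admissible and all penalties are zero. Otherwise, obtain $R'$ by replacing a node $t\in R$ with its children $\ell,r$. For a twin node, this changes neither $X_R$, admissibility, nor the penalized cost.

Let $t$ be a pendant node. Then $X_{R'}=X_R\cup X_r$, and $V_r$ is disjoint from $X_R$ and from $Z$. If a matching hits $t$, then $X_r$ is dominated from $X_\ell$. Its admissibility and its penalized cost are then the same for $R$ and $R'$. The induction hypothesis preserves the covered vertices of $X_{R'}$, so it settles both statements for such matchings.

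If a matching does not hit $t$, then $\hat c_R=\hat c_{R'}+\pi_t$. By (B2), none of its edges leaves $V_r$, and no vertex of $V_r$ is dominated from outside $V_r$. Moreover, a change inside $V_r$ affects domination only in $V_r\cup X_\ell$.

For (a), the part of $M$ inside $V_r$ dominates $V_r$, so it costs at least $f_r(0,1)$. Replacing it with $M_r(0,0)$ gives an $(R',Z)$-admissible matching of cost at most $c(M)-\pi_t$. Now apply induction.

For (b), induction gives an $(R',Z)$-admissible matching of cost at most $\hat c_{R'}(M')$ that does not hit $t$. Its part inside $V_r$ costs at least $f_r(0,0)$. Replacing this part with $M_r(0,1)$ gives an $(R,Z)$-admissible matching and adds at most $\pi_t$ to the cost. □

The penalized problem is an ordinary matching problem. Define a graph $\Gamma$ with a *minus vertex* $s^-$ and a *plus vertex* $s^+$ for each $s\in R^\downarrow$. For a leaf with $V_s=\{v\}$, identify $s^-$ with $v$. The edges are:

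* the edges of $G[V_R]$, with their costs;
* the edge $\{s^-,s^+\}$, of cost $\pi_s$, whenever $\pi_s<\infty$;
* the edge $\{s^-,p^+\}$, of cost zero, for each child $p$ of $s$ with $X_p\subseteq X_s$.

Finally, delete the vertices of $Z$. A matching of $\Gamma$ is *full* if it covers all remaining minus vertices.

**Lemma 2.2.** *Suppose that the matchings $M_s(\sigma,\tau)$ are known for all $s\in R^\downarrow\setminus R$. Then a cheapest admissible matching can be found with $O(n(m+n\log n))$ operations. The same holds if specified nodes of $R$ must be hit.*

*Proof.* Let $N$ be full and let $M=N\cap E$. We claim that $M$ hits every $s$ with $\{s^-,s^+\}\notin N$. For a leaf this is immediate. Otherwise $s^-$ is matched to some $p^+$, so $\{p^-,p^+\}\notin N$. By induction $p$ is hit, and therefore so is $s$. As penalties are nonnegative, $\hat c_R(M)\le c(N)$.

Conversely, let $\hat c_R(M)<\infty$. Add to $M$ the edge $\{s^-,s^+\}$ for each node $s$ that is not hit. For each hit node $s$ that is not a leaf, add $\{s^-,p^+\}$ for one hit child $p$ with $X_p\subseteq X_s$. This gives a full matching of cost $\hat c_R(M)$.

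By Lemma 2.1, a cheapest full matching thus yields a cheapest admissible matching, and the replacements in that lemma take $O(n^2)$ operations. To require that $t\in R$ is hit, delete the edge $\{t^-,t^+\}$.

The graph $\Gamma$ has $O(n)$ vertices and $O(m)$ edges. Fullness can be enforced by a large reward for each covered minus vertex. A minimum cost matching in such a graph can be found with $O(n(m+n\log n))$ operations [21]. □

The same construction gives an exchange property that we will need in Section 3.

**Lemma 2.3.** *If an admissible matching $M$ is not a cheapest one, then there is an admissible $M'$ with $c(M')<c(M)$ and*

$$\sum_{t\in R}\Big|\,|V(M')\cap X_t|-|V(M)\cap X_t|\,\Big|\le2. \tag{1}$$

*Proof.* By Lemma 2.1(a) and the preceding proof, there is a full matching $N$ with $c(N)\le c(M)$ such that $N\cap E$ and $M$ cover the same vertices of $X_R$. If $c(N)<c(M)$, let $N'=N$. Otherwise $N$ is not a cheapest full matching. Its symmetric difference with a cheapest one then has a component, a path or a cycle, along which switching lowers the cost. Let $N'$ be the result. In either case $N'$ is full, $c(N')<c(M)$, and $V(N)$ and $V(N')$ differ in at most two vertices.

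For $t\in R$, let $D_t$ consist of the vertices $s^-,s^+$ of $\Gamma$ with $s\in\{t\}^\downarrow$ and $X_s\subseteq X_t$. By (B3), each edge outside $E$ that meets $D_t$ joins a minus vertex of $D_t$ to a plus vertex of $D_t$. Hence $|V(N\cap E)\cap X_t|$ is the number of minus vertices in $D_t$ less the number of plus vertices in $D_t$ covered by $N$. The same holds for $N'$. The sets $D_t$ are disjoint, so applying Lemma 2.1(b) to $N'\cap E$ gives the required $M'$. □

**Theorem 2.4.** *All the matchings $M_t(\sigma,\tau)$ can be found with $O(n^2(m+n\log n))$ operations. In particular, the MW-PDSP in distance-hereditary graphs can be solved within this bound.*

*Proof.* The forest can be built in $O(n^2m)$ time by comparing adjacency lists. We process it from the leaves upward. At a leaf, $M_t(0,0)=\emptyset$ and the other three problems are infeasible. Let $t$ have children $\ell,r$, and let $M$ attain $f_t(\sigma,\tau)$.

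Suppose that $M$ has an edge between $V_\ell$ and $V_r$. Then $X_\ell$ and $X_r$ are completely joined, and $M$ is an $(\{\ell,r\},\emptyset)$-admissible matching that hits both children. Every such matching dominates $V_t$ and meets $X_t$. The cheapest one, given by Lemma 2.2, therefore attains $f_t(\sigma,\tau)$.

Otherwise, $M$ consists of a matching of $G[V_\ell]$ and a matching of $G[V_r]$. For $p\in\{\ell,r\}$, the part in $V_p$ dominates $V_p\setminus X_p$. Let $\sigma_p$ and $\tau_p$ record whether this part meets $X_p$ and whether it dominates $X_p$. By (B1), replacing it with $M_p(\sigma_p,\tau_p)$ preserves feasibility and does not increase the cost.

Each node thus requires at most one use of Lemma 2.2 and a test of at most seventeen candidates. If $G$ is distance-hereditary, the forest has a single root $t$, and $M_t(0,1)$ solves the MW-PDSP. □

## 3. Dynamic Programming and Paired-domination in Graphs without Large Rakes

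A *rake of size $j$* in a graph consists of a nonempty set $K$ inducing a connected subgraph, vertices $s_1,\dots,s_j\in\delta(K)$, and vertices $u_1,\dots,u_j\notin\Delta(K)$, such that $s_i$ is adjacent to $u_{i'}$ if and only if $i=i'$. The *rake number* $\rho$ is the largest size of a rake. It does not increase when vertices are deleted, so the core satisfies $\rho(H)\le\rho(G)$. The inequality can be far from tight: trees have unbounded rake number, but their cores have rake number zero.

We first bound $\rho$ in some familiar classes. For a fixed graph $F$, an *$F$-graph* is an intersection graph of connected vertex sets in a subdivision of $F$ (see [22]). A bipartite graph is *convex* if one side can be ordered so that every neighborhood contained in that side is an interval. It is *biconvex* if both sides can be so ordered.

**Proposition 3.1.** *The rake number is at most $2$ in interval and circular-arc graphs, at most $2|E(F)|$ in $F$-graphs, and at most $4$ in permutation, trapezoid, and biconvex graphs.*

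*Proof.* Consider a rake of size $j$. Suppose first that the vertices are represented by connected sets in a host graph, and let $C$ be the union of the sets representing $K$. Inside the set of $s_i$, take a shortest path from $C$ to the set of $u_i$, and let $x_i$ be its last vertex. This path avoids the sets of all other $u_{i'}$. Hence the $x_i$ are distinct, and $C$ together with the paths, less their last vertices, is a connected set that avoids all $x_i$ and is adjacent to each of them. If the host is a path or a cycle, this forces $j\le2$. In a subdivision of $F$, it forces each subdivided edge to contain at most two of the $x_i$.

In a trapezoid graph, each vertex has an interval on each of two lines. Two vertices are nonadjacent exactly when one is *left of* the other, meaning strictly to its left on both lines. Permutation graphs are a special case. As $K$ is connected, each $u_i$ is left of all of $K$ or right of all of $K$. Let $I$ index those on the left. For distinct $i,i'\in I$, the vertex $u_{i'}$ is left of $s_i$, since otherwise $s_i$ would be left of all of $K$. But $u_i$ is not left of $s_i$. So on one of the lines, $u_i$ ends strictly later than every other $u_{i'}$ with $i'\in I$. Thus $|I|\le2$, and $j\le4$ by symmetry.

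In a biconvex graph, consider the $u_i$ on one side $Y$. Each corresponding $s_i$ has a neighbor in $K\cap Y$. No such $u_i$ lies between two vertices of $K\cap Y$, as connectivity would then give it a neighbor in $K$. If $u_i$ precedes $u_{i'}$ and both precede $K\cap Y$, then $s_i$ is adjacent to $u_{i'}$, a contradiction. The same holds after $K\cap Y$. So each side contains at most two of the $u_i$. □

The following is our main result.

**Theorem 3.2.** *For each fixed $k\ge1$, the MW-PDSP with arbitrary rational weights can be solved in polynomial time in graphs whose core has rake number at most $k$. The algorithm uses $n^{O(k^2)}$ operations on numbers of polynomial size.*

The theorem applies to every class in Proposition 3.1, and to all graphs obtained from these classes by adding pendant vertices and twins. No intersection model is needed. We describe the algorithm and establish four claims before giving the proof.

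Scale the costs to integers, and replace the cost $c_e$ of the $i$th edge with $2^mc_e+2^{i-1}$. Distinct edge sets now have distinct costs, and the unique optimal dominating matching $M^*$ is also optimal for the original costs. We use the new costs from now on.

Let $\rho(H)\le k$, and identify the vertices of $H$ with the roots of the forest. For $R\subseteq V(H)$, let $M^*_R$ be the set of edges of $M^*$ inside $V_R$.

A set $A\subseteq V(H)$ *encloses* $K$ if $K$ is the vertex set of a component of $H-\Delta_H(A)$. We call such a set $K$ a *piece*. In particular, $V(H)$ is a piece enclosed by $\emptyset$.

**Claim 3.3.**

(a) *If $A$ encloses $K$, then so does a subset of $A$ of size at most $k$.*

(b) *If $a\in V(H)$ and $P\subseteq V(H)\setminus\Delta_H(a)$, then some subset of $P$ of size at most $k$ has the same neighbors in $\delta_H(a)$ as $P$.*

*Proof of Claim 3.3.* In (a), $A$ is disjoint from $\Delta_H(K)$, and every vertex of $\delta_H(K)$ has a neighbor in $A$. Take a minimal subset of $A$ with the latter property. It encloses $K$, and each of its members has a neighbor in $\delta_H(K)$ adjacent to no other member. This gives a rake, so the subset has size at most $k$. In (b), a minimal subset gives a rake with connected set $\{a\}$ in the same way. □

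Call $u\in V(H)$ *light* if

$$|V(M^*)\cap X_{\delta_H(u)}|\le2 .$$

Call $R\subseteq V(H)$ *thin* if $\delta_H(R)\subseteq\bigcup_{a\in A}\delta_H(a)$ for some set $A$ of at most $k+1$ light vertices. These two notions are used only in the analysis. Near a light vertex, the optimal solution can be guessed. At any other vertex, an exchange from Lemma 2.3 cannot destroy domination.

Let $q=(k+1)(k+3)$. To *prune* a list of matchings of $G[V_R]$, consider all pairs $Q,T\subseteq V$ with $|Q|,|T|\le q$. For each pair, mark the cheapest listed matching $M$, if there is one, such that

$$V(M)\cap Q=\emptyset\qquad\text{and}\qquad V(M)\cup Q\ \text{ dominates }\ V_R\cup\Delta(T). \tag{2}$$

Then discard all unmarked matchings. At most $(n+1)^{2q}$ remain.

**Claim 3.4.** *If $R$ is thin and $M_R^*$ is in the list, then $M^*_R$ survives pruning.*

*Proof of Claim 3.4.* Let $A$ witness that $R$ is thin. Put $M^\circ=M^*\setminus M_R^*$ and $Q=V(M^\circ)\cap\Delta(V_R)$. Every edge of $M^\circ$ that meets $\Delta(V_R)$ has an end in $\delta(V_R)$. By (B1), this end lies in $X_{\delta_H(a)}$ for some $a\in A$. There are at most $2|A|$ such edges, so $|Q|\le4(k+1)\le q$.

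Let $P=\{h\in R: V(M_R^*)\cap X_h\ne\emptyset\}$. As the vertices of $A$ are light, $|P\cap\Delta_H(A)|\le3|A|$. For each $a\in A$, apply Claim 3.3(b) to $P\setminus\Delta_H(A)$. Let $P'$ be the union of the resulting subsets and $P\cap\Delta_H(A)$. Then $|P'|\le q$, and every vertex of $\delta_H(R)$ with a neighbor in $P$ has one in $P'$. Form $T$ by choosing one vertex of $V(M_R^*)\cap X_h$ for each $h\in P'$. By (B1),

$$\Delta(V(M_R^*))\setminus V_R\subseteq\Delta(T). \tag{3}$$

The matching $M_R^*$ satisfies (2) for this pair. If a matching $M$ of $G[V_R]$ satisfies (2), then $M\cup M^\circ$ is a matching, since $V(M^\circ)\cap V_R\subseteq Q$. It is dominating by (2) and (3). By the uniqueness of the optimum, either $M=M_R^*$ or $c(M)>c(M_R^*)$. Hence $M_R^*$ is marked. □

For $h\in V(H)$, let the list $\mathcal B(h)$ contain the matchings $M_h(\sigma,\tau)$ that exist, together with the cheapest $(\{h\},Z)$-admissible matching for each $Z\subseteq X_h$ with $|Z|\le2$.

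**Claim 3.5.** *If $u$ is light and $h\in\Delta_H(u)$, then $M^*_{\{h\}}\in\mathcal B(h)$.*

*Proof of Claim 3.5.* Every edge leaving $V_h$ has an end in $X_{\delta_H(u)}$, so $M^*$ has at most two such edges. Let $Z$ be the set of their ends in $X_h$. Then $M^*_{\{h\}}$ is $(\{h\},Z)$-admissible.

If $Z\ne\emptyset$, the two ends of an edge of $M^*$ leaving $V_h$ dominate $X_h\cup\delta(V_h)$. Any $(\{h\},Z)$-admissible matching can then replace $M^*_{\{h\}}$ in $M^*$, so $M^*_{\{h\}}$ is the cheapest one.

If $Z=\emptyset$, let $\sigma$ and $\tau$ record whether $V(M^*_{\{h\}})$ meets $X_h$ and whether it dominates $X_h$. When $\tau=0$, some vertex of $X_h$ is dominated from outside $V_h$, and hence all of $X_h$ is. Thus $M_h(\sigma,\tau)$ can replace $M^*_{\{h\}}$ in $M^*$, and the two matchings coincide. □

**Algorithm 1: Dominating Matching**

**Input:** A weighted graph $G$ whose core $H$ has $\rho(H)\le k$

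**Output:** The optimal dominating matching $M^*$

1. Compute the forest, the matchings $M_t(\sigma,\tau)$, and the lists $\mathcal B(h)$. Find all pieces by trying all sets $A$ of size at most $k$.
2. For each piece $K$, in order of increasing size, build a list $\mathcal L(K)$ as follows.
   * **(a)** For each $Z\subseteq X_K$ with $|Z|\le2k$, insert the cheapest $(K,Z)$-admissible matching.
   * **(b)** For each $u\in V(H)$ with $\Delta_H(u)\cap K\ne\emptyset$, do the following.
     * Partition $K$ into $C_1,\dots,C_p$. List first the components of $H[K\setminus\Delta_H(u)]$, then $\{u\}$ if $u\in K$, and then the single vertices of $K\cap\delta_H(u)$. Put $R_j=C_1\cup\dots\cup C_j$.
     * Let $\mathcal C_j=\mathcal L(C_j)$ if $C_j$ is one of the components. Let $\mathcal C_j=\mathcal B(h)$ if $C_j=\{h\}\subseteq\Delta_H(u)$.
     * Set $\mathcal M_0=\{\emptyset\}$. For $j=1,\dots,p$, list all matchings $M\cup M'\cup J$ with $M\in\mathcal M_{j-1}$, $M'\in\mathcal C_j$, and $J$ a set of at most two edges of $G[V_{R_j}]$. Prune this list with $R=R_j$ to obtain $\mathcal M_j$.
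     * Insert the members of $\mathcal M_p$ into $\mathcal L(K)$.
3. Return the cheapest dominating matching in $\mathcal L(V(H))$.

If $A$ encloses $K$, then $A\cup\{u\}$ encloses each component in Step 2(b). These components are therefore smaller pieces, and their lists are available when needed.

**Claim 3.6.** *If $K$ is enclosed by a set of light vertices, then $M_K^*\in\mathcal L(K)$.*

*Proof of Claim 3.6.* We use induction on $|K|$. By Claim 3.3(a), $K$ is enclosed by a set $A$ of at most $k$ light vertices. Note that $\delta_H(K)\subseteq\bigcup_{a\in A}\delta_H(a)$.

Suppose first that $\Delta_H(u)\cap K=\emptyset$ for every light vertex $u$. Let $Z$ be the set of vertices of $V_K$ that $M^*$ pairs outside $V_K$. Then $Z\subseteq X_K$, $|Z|\le2k$, and $M_K^*$ is $(K,Z)$-admissible. Assume that it is not the cheapest such matching. Take $M'$ from Lemma 2.3, and let $\widetilde M=(M^*\setminus M^*_K)\cup M'$. This matching is cheaper than $M^*$. We check that it dominates $V_h$ for every $h\in V(H)$.

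* The set $V_h\setminus X_h$ is dominated by admissibility if $h\in K$. Otherwise its domination is unaffected.
* If $h$ is light, then $\Delta(X_h)$ is disjoint from $V_K$, so $X_h$ remains dominated.
* If $h$ is not light, then $M^*$ covers at least three vertices of $X_{\delta_H(h)}$. By (1), $\widetilde M$ covers at least one, and this vertex dominates $X_h$.

This contradicts the optimality of $M^*$. Hence Step 2(a) inserts $M_K^*$.

Suppose now that some light vertex $u$ has $\Delta_H(u)\cap K\ne\emptyset$, and consider its iteration in Step 2(b). The components there are enclosed by the set $A\cup\{u\}$ of light vertices. By induction and Claim 3.5, $M^*_{C_j}\in\mathcal C_j$ for every $j$.

Every edge of $H$ between two different parts has an end in $\delta_H(u)$. As $u$ is light, $M^*_{R_j}$ therefore consists of $M^*_{R_{j-1}}$, $M^*_{C_j}$, and at most two further edges. The order of the parts gives

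$$\delta_H(R_j)\subseteq\delta_H(K)\cup\delta_H(u),$$

so $A\cup\{u\}$ witnesses that $R_j$ is thin. By Claim 3.4 and induction on $j$, we have $M^*_{R_j}\in\mathcal M_j$. Taking $j=p$ proves the claim. □

*Proof of Theorem 3.2.* By Claim 3.3(a), Step 1 finds all pieces, and there are at most $(n+1)^{k+1}$ of them. The empty set encloses $V(H)$, so $M^*\in\mathcal L(V(H))$ by Claim 3.6. Hence Algorithm 1 returns $M^*$.

Each list $\mathcal L(K)$ consists of $n^{O(k)}$ matchings from Step 2(a) and at most $n$ pruned lists. Every list formed by the algorithm thus has size $n^{O(k^2)}$ and can be pruned with $n^{O(k^2)}$ operations. The remaining computations are covered by Lemma 2.2 and Theorem 2.4. □

## 4. Hardness in Convex Bipartite and Rooted Directed Path Graphs

A *rooted directed path graph* is the vertex intersection graph of directed paths in a tree whose arcs point away from its root. When the tree is a directed path, we obtain the interval graphs. The next theorem shows that, unless P = NP, tractability extends neither from biconvex to convex graphs nor from interval to rooted directed path graphs.

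**Theorem 4.1.** *The MW-PDSP with zero vertex weights is NP-hard in each of the following cases:*

(a) *convex bipartite graphs of clique-width at most three and rank-width at most two, with edge weights in $\{0,1\}$;*

(b) *rooted directed path graphs, with edge weights in $\{0,1,\dots,n\}$.*

*Proof.* We reduce from satisfiability in which each variable occurs twice positively and once negatively. This restriction is NP-complete by the standard construction in [23]. One replaces the occurrences of each variable with new variables, links these by a cycle of implications, and negates new variables where necessary.

Let $\varphi$ be such a formula with $\nu\ge1$ variables and no empty clause. Create vertices $a_i,b_i$ for the positive occurrences of variable $i$, and $d_i$ for its negative occurrence. For a clause with $j$ occurrences, create $j-1$ vertices called its *slots*. A *slot edge* joins an occurrence to a slot of its own clause. We use the following fact.

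$(*)$ *The formula $\varphi$ is satisfiable if and only if some matching of slot edges covers, for each $i$, the vertex $d_i$ or both $a_i$ and $b_i$.*

Indeed, given a satisfying assignment, we can match exactly the false occurrences to slots. Conversely, given such a matching, make variable $i$ true exactly when $d_i$ is covered. All false occurrences are then covered. Each clause has an uncovered occurrence, which must be true.

(a) Join every slot to every occurrence. For each $i$, add a vertex $y_i$ adjacent to $a_i,d_i$ and a vertex $z_i$ adjacent to $d_i,b_i$. The order $a_1,d_1,b_1,\dots,a_\nu,d_\nu,b_\nu$ shows that the graph is convex bipartite. Give weight zero to the slot edges and weight one to all other edges.

A dominating matching of cost zero uses only slot edges. As it dominates $y_i$ and $z_i$, it satisfies the condition in $(*)$. Conversely, a matching as in $(*)$ dominates all $y_i$ and $z_i$, and the ends of any one of its edges dominate all slots and occurrences. So the optimum is zero if and only if $\varphi$ is satisfiable.

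To build the graph with three labels, create the edges $\{a_i,y_i\}$ and $\{b_i,z_i\}$ separately, with label 1 on $a_i,b_i$ and label 2 on $y_i,z_i$. Take their union, add $d_i$ with label 3, and join labels 2 and 3. Relabel 3 as 1, and then 2 as 3. Finally, take the union of these gadgets, add the slots with label 2, and join labels 1 and 2.

For the rank-width, the sets $\{a_i,y_i\}$, $\{b_i,z_i\}$, and their union have cut-rank at most two. Unions of whole gadgets and sets of slots have cut-rank at most one. Combining the vertices in this order gives a rank decomposition of width at most two.

(b) Take a tree with root $o$ and, for each $i$, the arcs

$$o\to g_i,\qquad g_i\to h_i,\qquad h_i\to y_i,\qquad h_i\to z_i .$$

Represent each slot by the one-node path $o$. Represent $a_i,b_i,d_i$ by the paths from $o$ to $y_i,z_i,g_i$, respectively. Add vertices $a_i',b_i'$ for the paths from $h_i$ to $y_i,z_i$, and three further vertices for the one-node paths $g_i,y_i,z_i$.

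Give weight one to the slot edges at $a_i$ and $b_i$, weight zero to the slot edges at $d_i$, and weight two to $\{a_i',b_i'\}$. All other edges have weight $2\nu+1\le n$.

If $\varphi$ is satisfiable, match the false occurrences to slots and add $\{a_i',b_i'\}$ for each true variable $i$. Every node of the tree lies on the path of a covered vertex. This matching is therefore dominating, and its cost is $2\nu$.

Conversely, a dominating matching of cost at most $2\nu$ has no edge of weight $2\nu+1$. To dominate the one-node paths $y_i$ and $z_i$, it must cover both $a_i$ and $b_i$ or contain $\{a_i',b_i'\}$. Each variable thus contributes at least two to the cost, and hence exactly two. If $\{a_i',b_i'\}$ is used, then $a_i$ and $b_i$ are uncovered, so $d_i$ must be covered to dominate the one-node path $g_i$. By $(*)$, $\varphi$ is satisfiable. □

Distance-hereditary graphs are exactly the graphs of rank-width at most one [24]. They include the cographs, which are the graphs of clique-width at most two [25]. Theorems 2.4 and 4.1 therefore give the exact threshold for both parameters.

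**Corollary 4.2.** *The MW-PDSP is polynomial in graphs of rank-width at most one and NP-hard in graphs of rank-width at most two. It is polynomial in graphs of clique-width at most two and NP-hard in graphs of clique-width at most three.*

## References

[1] T. W. Haynes, S. T. Hedetniemi, P. J. Slater, Fundamentals of Domination in Graphs, Marcel Dekker, 1998.

[2] T. W. Haynes, P. J. Slater, Paired-domination in graphs, Networks 32 (1998) 199–206.

[3] M. K. Tural, Ç. Arı, Solving the minimum weighted paired-dominating set problem in trees using linear programming, draft manuscript.

[4] L. Chen, C. Lu, Z. Zeng, Labelling algorithms for paired-domination problems in block and interval graphs, Journal of Combinatorial Optimization 19 (2010) 457–470.

[5] C.-C. Lin, H.-L. Tu, A linear-time algorithm for paired-domination on circular-arc graphs, Theoretical Computer Science 591 (2015) 99–105.

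[6] T. C. E. Cheng, L. Kang, E. Shan, A polynomial-time algorithm for the paired-domination problem on permutation graphs, Discrete Applied Mathematics 157 (2009) 262–271.

[7] L. Chen, C. Lu, Z. Zeng, A linear-time algorithm for paired-domination problem in strongly chordal graphs, Information Processing Letters 110 (2009) 20–23.

[8] R.-W. Hung, Linear-time algorithm for the paired-domination problem in convex bipartite graphs, Theory of Computing Systems 50 (2012) 721–738.

[9] C.-C. Lin, K.-C. Ku, C.-H. Hsu, Paired-domination problem on distance-hereditary graphs, Algorithmica 82 (2020) 2809–2840.

[10] T.-Y. Mu, C.-C. Lin, Optimal algorithm for paired-domination in distance-hereditary graphs, arXiv:2411.19476.

[11] L. Chen, C. Lu, Z. Zeng, Hardness results and approximation algorithms for (weighted) paired-domination in graphs, Theoretical Computer Science 410 (2009) 5063–5071.

[12] C.-C. Lin, C.-Y. Hsieh, A linear-time algorithm for the weighted paired-domination problem on block graphs, arXiv:1605.00372.

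[13] M.-S. Chang, S.-Y. Hsieh, G.-H. Chen, Dynamic programming on distance-hereditary graphs, in: Proceedings of ISAAC, Lecture Notes in Computer Science 1350, 1997.

[14] V. Traub, J. Vygen, Approaching 3/2 for the s-t-path TSP, Journal of the ACM 66 (2) (2019).

[15] M. Nägele, R. Zenklusen, A new dynamic programming approach for spanning trees with chain constraints and beyond, in: Proceedings of SODA, 2019.

[16] H. Broersma, T. Kloks, D. Kratsch, H. Müller, Independent sets in asteroidal triple-free graphs, SIAM Journal on Discrete Mathematics 12 (1999) 276–287.

[17] R. Belmonte, M. Vatshelle, Graph classes with structured neighborhoods and algorithmic applications, Theoretical Computer Science 511 (2013) 54–65.

[18] T. Abrishami, M. Chudnovsky, C. Dibek, S. Thomassé, N. Trotignon, K. Vušković, Graphs with polynomially many minimal separators, Journal of Combinatorial Theory, Series B 152 (2022) 248–280.

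[19] P. Gartland, D. Lokshtanov, Dominated minimal separators are tame (nearly all others are feral), arXiv:2007.08761.

[20] H.-J. Bandelt, H. M. Mulder, Distance-hereditary graphs, Journal of Combinatorial Theory, Series B 41 (1986) 182–208.

[21] H. N. Gabow, Data structures for weighted matching and extensions to b-matching and f-factors, ACM Transactions on Algorithms 14 (3) (2018).

[22] F. V. Fomin, P. A. Golovach, J.-F. Raymond, On the tractability of optimization problems on H-graphs, arXiv:1709.09737.

[23] C. A. Tovey, A simplified NP-complete satisfiability problem, Discrete Applied Mathematics 8 (1984) 85–89.

[24] S. Oum, Rank-width and vertex-minors, Journal of Combinatorial Theory, Series B 95 (2005) 79–100.

[25] B. Courcelle, S. Olariu, Upper bounds to the clique width of graphs, Discrete Applied Mathematics 101 (2000) 77–114.
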